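# An Exact Kinematic-Wave Formula for Event-Based Traffic Prediction in the Exclusion Model, and the Sample Complexity of Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the prediction of a single event-based sensor reading in the totally asymmetric simple exclusion model of one-lane traffic. The reading is the state of the cell just beyond a detector when a given vehicle reaches the detector. There are three results. First, the probability that the reading is "on" equals, exactly, the mean density that kinematic wave theory assigns to a random backward characteristic. This holds for every initial configuration and pre-timed signal plan, provided the vehicle passes in finite mean time and there is no signal at the detector itself. Second, in stationary traffic without signals and as the horizon $H$ grows, an ensemble of boundedly many such wave forecasts captures any prescribed fraction below one of the predictable variance. Polynomials of fixed degree in the sensor states miss a positive fraction. Third, in the same regime and with independent training samples, ridge regression with a Gaussian kernel on cumulative counts is asymptotically optimal once the sample size is much larger than $H^{2/3}$. No method linear in the labels can do with less. Kernels that ignore the order of the sensors, including the Gaussian kernel on raw states, remain suboptimal at every polynomial sample size.

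**Keywords**: Traffic prediction, high-resolution data, kinematic waves, exclusion process, ensemble learning, kernel regression, sample complexity.

## 1 Introduction

Actuated traffic signals respond to individual vehicles. To anticipate these responses, an operator needs forecasts of individual sensor readings rather than five-minute averages. Empirical work indicates that accuracy falls as the data become finer, while the advantage of nonlinear methods grows [2].

Li, Yang and Jabari [1] predict binary sensor states with a Gaussian kernel, matrix completion and an ensemble. They close by asking how kernels inspired by traffic physics would change the sample complexity. Answering this requires knowing what function a learner has to learn. We determine that function in the totally asymmetric simple exclusion process (TASEP), the basic stochastic cell model of one-lane traffic [5].

Model-based forecasts rest on kinematic wave theory, in which one traces a characteristic backward and reads the density from its slope [3, 4]. For TASEP this theory is a law of large numbers [6, 7]. Such a limit does not settle the prediction problem, because in stationary traffic the predictable part of a reading itself tends to zero. In continuum growth models, shear invariance relates height gradients to the endpoints of optimal paths [8, 9], but the lattice has no shear symmetry. Our substitute is the boost operator of integrable spin chains [10, 11]. The closest exact result for TASEP that we know is the Lax equation of Petrov and Saenz [12], a commutation relation with a different, nonlocal operator.

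For data-driven forecasts, it is known that rotation-invariant kernels in high dimension learn one polynomial degree at a time [13, 14], and that dimension counting gives lower bounds for kernel methods [15]. We use both ideas. Whether they limit traffic prediction depends on whether the optimal predictor is close to a polynomial, which those results do not address.

This paper makes three contributions.

First, we prove that the kinematic-wave rule is exact in expectation for a single vehicle (Theorem 3.1). The result allows any initial configuration, any distance and pre-timed signals, under the two provisos stated in the abstract. To our knowledge the identity is new.

Second, for stationary traffic without signals, we use the identity to find the optimal predictor at long horizons. It is approximated by ensembles of bounded size, and it is not a polynomial of any degree (Theorem 4.1).

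Third, in that regime we answer the question about sample complexity. Applying the Gaussian kernel to cumulative counts instead of raw states reduces the required number of independent samples from superpolynomial to just above $H^{2/3}$ (Theorems 5.1 and 5.2). Adding a fixed lag does not rescue the raw Gaussian kernel if its coefficients are polynomially bounded (Theorem 5.3).

Our label is read at an actuation, whereas the label in [1] is read at a fixed clock time. The results are theorems about the model, and we make no claims about field data.

Sec. 2 states the problem, and Sec. 3 proves the exact formula. Sec. 4 treats long horizons and ensembles, Sec. 5 treats kernels, and Sec. 6 concludes.

## 2 Traffic Prediction as a Wave-Tracing Problem: Problem Formulation

### 2.1 Notation and Preliminaries

The road consists of cells $y\in\mathbb Z$, and $\eta_t(y)\in\{0,1\}$ is the state of cell $y$ at time $t$. Bond $y$ joins cells $y$ and $y+1$. The bonds carry independent Poisson clocks of rate one. When clock $y$ rings, a vehicle in cell $y$ advances if cell $y+1$ is empty.

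A *signal* is a bond whose rings are ignored while it is red. A *pre-timed plan* fixes the colors in advance on phases $[s_j,s_{j+1})$, where $s_0=0$ and each bounded interval contains finitely many $s_j$. A road without signals has the single phase $[0,\infty)$.

The *cumulative count* $N_t(y)$ is an integer that increases by one at each crossing of bond $y$ and satisfies $N_t(y-1)-N_t(y)=\eta_t(y)$. A ring at a bond $y$ that is not red performs the update
$$N(y)\leftarrow\min\{N(y-1),\,N(y+1)+1\}.\tag{1}$$

The *move* $(n,y)$ is the crossing of bond $y$ by vehicle $n$. It is *done* when $N(y)\ge n$. Its *parents* are $(n,y-1)$ and $(n-1,y+1)$. It is *ready* when both parents are done and it is not.

### 2.2 The Prediction Problem

Place a detector in cell $x$, and assume that bond $x$ has no signal. Tag a vehicle $n$ that starts strictly upstream of $x$. The label is
$$Y=\text{the state of cell }x+1\text{ when vehicle }n\text{ enters cell }x .$$
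Thus $Y=1$ means that the vehicle is held up by its leader at the detector. By the Markov property, the best mean-square predictor of $Y$ from the entire history of all cells up to time zero is
$$p(\eta_0)=\mathbb P(Y=1\mid\eta_0).$$

Call $(n,x)$ the *target move*. Let $R>0$ be the time at which it becomes ready and $T$ the time at which it is done. It is made ready by a ring at bond $x+1$ if $Y=1$, and by a ring at bond $x-1$ if $Y=0$.

### 2.3 Critical Paths and Kinematic Waves

Start from the target move and pass repeatedly to the parent that made the current move ready. Stop at a move that was ready at time zero. At each time $s\in[0,T)$, exactly one move of this chain is ready. Let $\xi(s)$ be its bond. We call $\xi$ the *critical path*. It is the geodesic of the associated last-passage problem, parametrized by time, and it ends at $x$.

At density $\rho$, the flow of the model is $\rho(1-\rho)$ and the wave speed is $1-2\rho$. A wave of speed $c$ therefore carries density $(1-c)/2$. Let $\tau$ be the start of the phase containing $T$. The *wave forecast* is
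$$\widehat\rho=\frac12+\frac{\xi(\tau)-x}{2(T-\tau)}.\tag{2}$$
One simulation of the road from $\eta_0$ produces one sample of $\widehat\rho$.

## 3 The Exact Kinematic-Wave Formula

### 3.1 Straightness of the Mean Critical Path

Fix $\eta_0$ and assume that $T<\infty$ almost surely. The *ancestors* of the target are the moves $(n',y)$ with $n'\le n$ and $n'+y\le n+x$. Those not done at time zero lie between the tagged vehicle and the vacancy with which it will swap at bond $x$. Hence they are finite in number.

Consider the functions of the reachable states that depend only on which ancestors are done. They form a finite-dimensional space, which contains
$$f=\mathbb 1\{N(x)\ge n\}.$$
Let $E_y$ act on this space by composition with the update (1). The space is preserved because the parents of an ancestor are ancestors.

Freeze the signal colors. Put $J_y=0$ if bond $y$ is red and $J_y=E_y-I$ otherwise. Only finitely many $J_y$ are nonzero. Define the matrices
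$$J=\sum_yJ_y,\qquad \Lambda=\sum_y(y-x)J_y,\qquad Q=[\Lambda,J]=\Lambda J-J\Lambda .$$
Here $J$ is the generator of the frozen process, and $\Lambda$ is the boost operator of [10, 11]. The next lemma is the usual conservation law attached to a boost. We verify it directly, since it must also hold with red signals.

**Lemma 1 (Commutation).** *For every frozen setting of the signals, $[Q,J]=0$. Consequently,*
$$\Lambda e^{tJ}f=t\,e^{tJ}(J_{x+1}-J_{x-1})J_xf.\tag{3}$$

*Proof.* We have $E_y^2=E_y$, and $E_y$ commutes with $E_z$ when $|y-z|\ge2$. Also $E_yE_{y+1}E_y=E_{y+1}E_yE_{y+1}$, because either sequence of rings packs the vehicles in cells $y,y+1,y+2$ to the right. Expanding these relations gives
$$J_y^2=-J_y,\qquad J_yJ_{y+1}J_y=J_{y+1}J_yJ_{y+1},\qquad [J_y,J_z]=0\quad(|y-z|\ge2).$$
They remain true when some of the $J_y$ are replaced by zero.

It follows that $Q=\sum_y[J_{y+1},J_y]$. In $[Q,J]$, the terms with three distinct indices form the pairs
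$$[[J_{y+1},J_y],J_{y-1}]+[[J_y,J_{y-1}],J_{y+1}].$$
Each pair vanishes by the Jacobi identity, since $[J_{y-1},J_{y+1}]=0$. The remaining terms are
$$[[J_{y+1},J_y],J_y+J_{y+1}]=2(J_{y+1}J_yJ_{y+1}-J_yJ_{y+1}J_y)=0.$$
Thus $[Q,J]=0$, and so $[\Lambda,e^{tJ}]=te^{tJ}Q$.

Finally, $J_yf=0$ for $y\ne x$. Hence $\Lambda f=0$ and $Qf=\Lambda J_xf=(J_{x+1}-J_{x-1})J_xf$. ∎

We next identify the terms of (3) as probability densities.

**Lemma 2 (Densities).** *For the frozen process started from any state, and for $t>0$,*
$$\mathbb P(\xi(0)=y,\ T\in dt)=J_ye^{tJ}f\,dt,\tag{4}$$
$$\mathbb E[2Y-1;\ R\in dt]=e^{tJ}(J_{x+1}-J_{x-1})J_xf\,dt,\tag{5}$$
*where the right sides are evaluated at that state.*

*Proof.* Both sides of (4) vanish unless bond $y$ is not red and carries a ready ancestor. Assume that it does.

Once ready, the moves wait for independent exponential times of mean one, or forever at red bonds. The time $T$ is the largest total wait along a chain from an initially ready move to the target. Let $w$ be the wait of the ready move at $y$. Then
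$$T=\max\{w+\alpha,\alpha'\}.$$
Here $\alpha$ is the largest total wait of the later moves in a chain starting at $y$, and $\alpha'$ is the largest total wait of a chain starting elsewhere. Both are independent of $w$. Performing the move at $y$ immediately amounts to setting $w=0$. Therefore
$$J_ye^{tJ}f=\mathbb P\big(\max\{\alpha,\alpha'\}\le t<w+\alpha\big)=\mathbb E\big[e^{-(t-\alpha)};\ \max\{\alpha,\alpha'\}\le t\big].$$
This is the density of $w+\alpha$ at $t$ on the event $\{w+\alpha>\alpha'\}$. On $\{T<\infty\}$, that event coincides almost surely with $\{\xi(0)=y\}$. This proves (4).

The function $J_xf$ indicates that the target is ready. Hence $J_{x\pm1}J_xf$ is the rate at which a ring at $x\pm1$ makes it ready. These two cases are $Y=1$ and $Y=0$, which proves (5). ∎

We can now prove the first main result.

**Theorem 3.1 (Exact Kinematic-Wave Formula).** *Fix any initial configuration and any pre-timed plan with no signal at bond $x$. Suppose that the tagged vehicle starts upstream of $x$ and that $\mathbb ET<\infty$. Then, for $s<t$ in the same phase,*
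$$\mathbb E[\xi(s)-x;\ T\in dt]=(t-s)\,\mathbb E[2Y-1;\ R\in dt].\tag{6}$$
*Moreover, $\widehat\rho$ is integrable and*
$$\mathbb P(Y=1)=\mathbb E\,\widehat\rho .\tag{7}$$

*Proof.* Given the state at time $s$, the process agrees with a frozen process until the phase ends. The part of the critical path after $s$ is the critical path of this restarted process. Apply (3)–(5) with elapsed time $t-s$ and average over the state at time $s$. This gives (6).

For integrability, note that $\xi$ takes finitely many values, so only the event $\{T-\tau\le1\}$ matters. The function
$$u\mapsto\sum_y|y-x|\,J_ye^{uJ}f$$
vanishes at $u=0$. It is therefore at most $Cu$ on $[0,1]$, uniformly over the finitely many relevant states and signal settings. It vanishes identically if the target is already done. By (4), phase $j$ contributes at most
$$C\min\{1,s_{j+1}-s_j\}\,\mathbb P(T>s_j)$$
to $\mathbb E\big[|\xi(\tau)-x|/(T-\tau);\ T-\tau\le1\big]$. These terms sum to at most $C(1+\mathbb ET)$.

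Now take $s=s_j$ in (6), divide by $t-s_j$, integrate over the phase, and sum over $j$. The result is $\mathbb E[2\widehat\rho-1]=\mathbb E[2Y-1]$, which is (7). ∎

Without signals, (6) says that $s\mapsto\mathbb E[\xi(s)\mid T=t]$ is a straight line for every initial configuration. Equation (7) says that the optimal predictor is an ensemble mean of wave forecasts. No limit is taken in either statement.

### 3.2 A Small Worked Example

Put the tagged vehicle in cell $-1$, its leader in cell $2$, and the detector at $x=1$, with no signals. Then $Y=1$ when one exponential wait exceeds the sum of two others, so $\mathbb P(Y=1)=1/4$.

On $\{Y=1\}$ we have $\xi(0)-x=1$, and $T$ has density $e^{-t}\big(t-2+(2+t)e^{-t}\big)$. On $\{Y=0\}$ we have $\xi(0)-x=-2$, and $T$ has density $e^{-t}\big(t^2/2-1+(1+t)e^{-t}\big)$. Hence
$$\mathbb E\widehat\rho=\frac12+\frac12\int_0^\infty e^{-t}(1-t-e^{-t})\,dt=\frac14,$$
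in agreement with (7).

## 4 Ensemble Learning and Nonlinearity at Long Horizons

### 4.1 The Limit of the Optimal Predictor

From now on there are no signals. The states $\eta_0(y)$ are independent Bernoulli variables with fixed mean $\rho\in(0,1)$, which is a stationary law.

Tag the $k$-th vehicle strictly upstream of the detector, and let $k\to\infty$. Set
$$\chi=\rho(1-\rho),\quad v=1-2\rho,\quad H=\frac k\chi,\quad \ell=2\chi^{1/3}H^{2/3},\quad \sigma=\chi^{2/3}H^{1/3},\quad a=\frac{\ell}{2H}.$$
The horizon $H$ is approximately the arrival time of the vehicle. Note that $a^2=2\chi/\ell$. Choose the origin so that $x=\lfloor vH\rfloor$.

Write $g=p-\rho$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\mathbb P)$. For a forecast $\widehat y$ independent of the future clocks, define its *efficiency* as
$$\mathrm{Eff}(\widehat y)=\frac{\mathbb E(Y-\rho)^2-\mathbb E(Y-\widehat y)^2}{\mathbb E(Y-\rho)^2-\mathbb E(Y-p)^2}=1-\frac{\mathbb E(\widehat y-p)^2}{\|g\|^2}.$$
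This is the fraction it achieves of the largest possible improvement over the constant forecast $\rho$. Constants $c,C$ do not depend on $H$. An event is *negligible* if its probability is $O(H^{-j})$ for every $j$.

Let $G_t(y,\cdot)$ be the cumulative count driven by the same clocks from the queue $G_0(y,z)=(y-z)^+$. We use three known facts.

**(F1)** The variational formula [7] holds: $N_t(z)=\min_y\{N_0(y)+G_t(y,z)\}$. Let $Z_t^-(z)$ and $Z_t^+(z)$ be the smallest and largest minimizers. Both are nondecreasing in $z$, because the occupancy $G_t(y,z-1)-G_t(y,z)$ is nondecreasing in $y$.

**(F2)** Let $V_t$ be the single cell at which two copies differ, if they use the same clocks and start from stationary configurations altered to differ only at the origin. By [16, Theorem 2.5],
$$\mathbb P(|V_t-vt|>u)\le Ce^{-cu^3/t^2}\qquad(0\le u\le t).$$
By [16, Theorem 2.4], for each $\delta>0$, the number of crossings of a bond by time $t$ differs from $\chi t$ by more than $\delta t^{3/5}$ with probability at most $Ce^{-ct^{1/5}}$.

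**(F3)** If $t/H\to1$ and $z-vt=o(\ell)$, then the linearly interpolated function
$$u\mapsto\sigma^{-1}\big(\chi t-\rho(z-u\ell)-G_t(u\ell,z)\big)$$
converges in law, locally uniformly, to $\mathcal A(u)-u^2$. Here $\mathcal A$ is the Airy$_2$ process, which is stationary and symmetric under reflection. This is a marginal of the convergence to the Airy sheet [17, 18].

The centered and interpolated cumulative count
$$B_H(u)=-\sigma^{-1}\big(N_0(u\ell)-N_0(0)+\rho u\ell\big)$$
converges to a two-sided Brownian motion $B$ with $\mathbb EB(u)^2=2|u|$, independent of $\mathcal A$. Define
$$\zeta=\arg\max_u\{B(u)+\mathcal A(u)-u^2\},\qquad M=\mathbb E[\zeta\mid B].$$
The maximizer is almost surely unique, by [19, Lemma 2.6] applied conditionally on $\mathcal A$. By symmetry, $\mathbb EM=0$.

**Lemma 3 (Scaling Limit).** *The models can be coupled so that $B_H\to B$ locally uniformly almost surely, and*
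$$(\widehat\rho-\rho)/a\to\zeta,\qquad g/a\to M$$
*in $L^q$ for every finite $q$. Moreover, $\mathbb Ee^{c|\zeta|^3}<\infty$ for some $c>0$.*

*Proof. Step 1: tails of the minimizers.* Adding a vehicle in an empty cell $y$ changes $N_0$ to $N_0-\mathbb 1\{\cdot\ge y\}$. By (F1), this lowers $N_t(z)$ exactly when $Z_t^+(z)\ge y$. Hence
$$\mathbb P\big(\eta_0(y)=0,\ Z_t^+(z)\ge y\big)=(1-\rho)\,\mathbb P(y+V_t\le z).$$
Average this identity over $y\in(z-vt+u,\,z-vt+2u]$. Except with probability $Ce^{-cu}$, a fraction of at least $(1-\rho)/2$ of these cells is empty. Markov's inequality and (F2) then bound the upper tail of $Z_t^+$. Reflecting the road and exchanging vehicles with vacancies bounds the lower tail of $Z_t^-$. Together,
$$\mathbb P\big(|Z_t^\pm(z)-z+vt|>2u\big)\le Ce^{-cu^3/t^2}\qquad(0\le u\le t).\tag{8}$$

*Step 2: for $s<T$, the point $Z=\xi(0)$ is a minimizer for $N_s(\xi(s))$.* Put $N'_t=N_0(Z)+G_t(Z,\cdot)$. Then $N'\ge N$, with equality at bond $Z$ at time zero.

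Suppose equality holds at bond $y$ when the chain's move there becomes ready. The next ring at $y$ performs this move, so equality persists until that ring. Just before the ring,
$$N'(y+1)\le N'(y)=N(y+1),\qquad N'(y-1)\le N'(y)+1=N(y-1).$$
Thus equality holds at both neighboring bonds, one of which carries the next move of the chain. The claim follows by induction.

*Step 3: passage to a deterministic time.* Let $s=H-H^{3/5}$ and $x_\pm=x\pm\lceil4H^{3/5}\rceil$. The target is the $k$-th or $(k+1)$-th crossing of bond $x$. By (F2), $|T-H|<H^{3/5}$ outside a negligible event.

Tracing successive rings backward from time $H+H^{3/5}$ to time $s$, the greatest distance reachable from $x$ in a given direction is Poisson with mean $2H^{3/5}$. Hence $x_-\le\xi(s)\le x_+$ outside a negligible event. Step 2 and (F1) now give
$$Z_s^-(x_-)\le Z\le Z_s^+(x_+).\tag{9}$$
On the same event,
$$\widehat\rho-\rho=\frac{Z}{2T}+\frac{vT-x}{2T}=\frac Z{2T}+O(H^{-2/5}),\tag{10}$$
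and $H^{-2/5}=o(a)$.

*Step 4: convergence.* Apply Skorokhod's representation separately to $B_H$ and to (F3) at $(s,x_-)$, keeping the initial states independent of the clocks. The minimizers are tight on scale $\ell$ by (8), and the limiting maximizer is unique. Therefore $Z_s^-(x_-)/\ell\to\zeta$ in probability.

The variable $Z_s^+(x_+)/\ell$ is at least as large and has the same limit law, so it also tends to $\zeta$ in probability. By (9) and (10), $(\widehat\rho-\rho)/a\to\zeta$ in probability.

Outside a negligible event, (8)–(10) bound every moment of this variable. The negligible event contributes $o(1)$ by Hölder's inequality. Indeed, $|Z-x|$ is bounded by the sum of the distances to the tagged vehicle and to the $(k+1)$-th vacancy downstream, and $T$ dominates a sum of $k$ independent exponential waits. Convergence therefore holds in every $L^q$.

By Theorem 3.1, $g=\mathbb E[\widehat\rho-\rho\mid\eta_0]$. Integrating out the clocks gives $g/a\to M$. Finally, (8) passes to the limit as $\mathbb P(|\zeta|>u)\le Ce^{-cu^3}$. ∎

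### 4.2 Ensemble Size and the Failure of Polynomials

Put $e_y=(\eta_0(y)-\rho)/\sqrt\chi$ and $e_S=\prod_{y\in S}e_y$ for finite $S$. These products form an orthonormal basis for functions of $\eta_0$. Let $g_{\le d}$ be the projection of $g$ onto the terms with $|S|\le d$, and let $g_{>d}=g-g_{\le d}$. Similarly, let $M_{\le d}$ be the projection of $M$ onto the closed span of polynomials of degree at most $d$ in $B$.

**Lemma 4 (Spread-Out Approximants).** *For each $d$, $\|g_{\le d}\|/a\to\|M_{\le d}\|$. For each $\varepsilon>0$ there are a constant $C$ and functions $q_H=\sum_Sq_Se_S$ such that, for large $H$,*
$$\|g/a-q_H\|\le\varepsilon,\qquad q_S^2\le C\ell^{-|S|},$$
*and $q_S=0$ unless $|S|\le C$ and $S\subset[-C\ell,C\ell]$.*

*Proof.* Approximate $M$ within $\varepsilon/2$ by a polynomial $q$ in the normalized increments of $B$ over finitely many disjoint bounded intervals. Expand $q$ in products of normalized Hermite polynomials. Replace each factor of degree $j$ belonging to an interval $I$ by
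$$\binom{|I_H|}{j}^{-1/2}\sum_{S\subset I_H,\ |S|=j}e_S,\qquad I_H=\mathbb Z\cap\ell I .$$
This defines $q_H$, with the stated support and coefficient bounds.

The power sums $|I_H|^{-i/2}\sum_{y\in I_H}e_y^i$ converge with all moments. Their limits are the normalized increment of $B$ for $i=1$, one for $i=2$, and zero for $i\ge3$. By Newton's identities, each replacement converges to the Hermite factor it replaces.

Thus $q_H\to q$ in $L^2$, degree by degree. Both assertions follow from Lemma 3, since projections are contractions and $\varepsilon$ is arbitrary. ∎

**Theorem 4.1 (Ensembles and Polynomials).** *In stationary traffic without signals, $\|M\|>0$ and $\|g\|^2\sim\|M\|^2(\chi/H)^{2/3}$. Furthermore:*

*(i) The mean of $K$ wave forecasts, simulated independently from $\eta_0$, has efficiency $1-(\beta+o(1))/K$, where $\beta=\mathbb E\zeta^2/\|M\|^2-1$. The mean of $K$ simulated labels has efficiency $1-(1+o(1))\,\ell/(2K\|M\|^2)$.*

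*(ii) The best efficiency of a polynomial of degree at most $d$ in $\eta_0$ converges to*
$$\theta_d=\|M_{\le d}\|^2/\|M\|^2 .$$
*These constants do not depend on $\rho$. They satisfy $\theta_0=0$, $\theta_d\to1$, and $\theta_d<1$ for every $d$.*

*Proof.* Let $\Gamma=B(1)-B(-1)$. Tilting the law of $B$ by $e^{\lambda\Gamma}$, with $\lambda>0$, adds to $B$ the nondecreasing function $2\lambda\max\{-1,\min\{u,1\}\}$. This never moves the maximizer to the left. As $\lambda\to\infty$, the new maximizer exceeds $1/2$ with probability tending to one.

Since $\mathbb P(\zeta\le0)\ge1/2$, a large tilt strictly increases the mean of $\zeta$. Hence $\mathbb E[M\mid\Gamma]$ is not constant. In particular $\|M\|>0$, and Lemma 3 gives the asymptotics of $\|g\|$.

Suppose that $M=M_{\le d}$. Then $\mathbb E[M\mid\Gamma]$ is a nonconstant polynomial in a Gaussian variable. It follows that $\mathbb E\exp\big(c\,|\mathbb E[M\mid\Gamma]|^3\big)=\infty$ for every $c>0$. By Jensen's inequality, this contradicts $\mathbb Ee^{c|\zeta|^3}<\infty$. Thus $\theta_d<1$. The rest of (ii) follows from Lemma 4, from $\mathbb EM=0$, and from the density of polynomials in $L^2$ of Wiener measure.

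For (i), both ensembles have conditional mean $p$, the first by Theorem 3.1. Their mean squared distances from $p$ are
$$\frac{\mathbb E\operatorname{Var}(\widehat\rho\mid\eta_0)}K=\frac{a^2(\mathbb E\zeta^2-\|M\|^2+o(1))}K,\qquad \frac{\mathbb E\,p(1-p)}K=\frac{\chi+o(1)}K.$$
Dividing by $\|g\|^2$ completes the proof. ∎

Reading the slope of the critical path, instead of the simulated sensor, therefore reduces the required ensemble size by a factor of order $H^{2/3}$.

## 5 Kernels and Training Sample Complexity

We keep the setting of Sec. 4. The learner observes the cells in $W=\{y:|y|\le\ell\log\ell\}$ and knows $\rho$. It has $m$ independent training examples $(\eta^i,Y_i)$, which are independent of the test example.

A method is *linear* if its forecast has the form
$$\widehat y=\rho+\sum_{i=1}^m(Y_i-\rho)\,w_i(\eta_0),$$
where the functions $w_i$ are determined by the training inputs. One example is kernel ridge regression with a prescribed kernel $\mathsf K$ and penalty $\lambda$. It outputs $\rho+\widehat F$, where $\widehat F$ minimizes
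$$\frac1m\sum_i\big(F(\eta^i)-Y_i+\rho\big)^2+\lambda\|F\|_{\mathsf K}^2 .$$
We use the following standard leave-one-out bound [20].

**Lemma 5 (Ridge Regression).** *Suppose that $\mathsf K(\eta,\eta)\le D$ for all $\eta$ and that $m/(D\ell)\to\infty$. Take $\lambda=(D\ell/m)^{1/2}$. If $\|F_H\|_{\mathsf K}=O(a)$, then*
$$\mathbb E(\widehat y-p)^2\le\|F_H-g\|^2+o(a^2)$$
*whenever $\|F_H-g\|=O(a)$.*

*Proof.* Fit $m+1$ examples with total penalty $\lambda m$. Each diagonal entry of the hat matrix is at most $D/(D+\lambda m)$. Each leave-one-out residual is therefore at most $1+D/(\lambda m)$ times the fitted residual in absolute value. Comparing the fitted objective with its value at $F_H$, and using exchangeability, gives
$$\mathbb E(Y-\widehat y)^2\le\Big(1+\frac D{\lambda m}\Big)^2\Big(\mathbb E(Y-p)^2+\|F_H-g\|^2+\lambda\|F_H\|_{\mathsf K}^2\Big).$$
Here $\lambda\to0$ and $D/(\lambda m)=\lambda/\ell=o(a^2)$. Subtract $\mathbb E(Y-p)^2$ from both sides. ∎

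For lower bounds, put $\Omega^2=\sum_i\|w_i\|^2$. If $m$ is at most polynomial in $H$, the moment bounds of Lemma 3 show that, with probability tending to one, $p(\eta^i)(1-p(\eta^i))\ge\chi/2$ for all $i$. On that event, the bias–variance decomposition of a linear method gives
$$\mathbb E\big[(\widehat y-p)^2\mid\eta^1,\dots,\eta^m\big]\ge\Big\|g-\sum_ig(\eta^i)w_i\Big\|^2+\frac\chi2\,\Omega^2 .\tag{11}$$

### 5.1 A Kernel on Cumulative Counts

The limit $M$ depends on the road through its cumulative count. This suggests the kernel
$$\mathsf K_{\rm count}(\eta,\eta')=\exp\Big(-\int_{|u|\le\log\ell}\big(B_H(u;\eta)-B_H(u;\eta')\big)^2e^{-|u|}\,du\Big),$$
where the range of integration is rounded to the observed cells.

**Theorem 5.1 (Optimal Sample Complexity).** *Consider stationary traffic without signals and independent training examples. If $m/\ell\to\infty$, then ridge regression with $\mathsf K_{\rm count}$ and $\lambda=(\ell/m)^{1/2}$ has efficiency tending to one. If $m=O(\ell)$, then every linear method has $\limsup\mathrm{Eff}<1$.*

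*Proof.* Let $\mathcal H=L^2(e^{-|u|}du)$, and set $B_H$ to zero outside the range of integration. Since $\mathbb EB_H(u)^2\le2|u|$, Lemma 3 gives $B_H\to B$ in $\mathcal H$ in probability.

The functions $\exp(-\|B-b\|_{\mathcal H}^2)$, for $b\in\mathcal H$, span a dense subspace of the square-integrable functions of $B$. Indeed, if $U$ is orthogonal to all of them, then the signed measure $Ue^{-\|B\|_{\mathcal H}^2}d\mathbb P$ has zero Laplace transform, so $U=0$.

Choose a finite combination $F$ of these functions with $\|F(B)-M\|\le\varepsilon$. Then $F_H=aF(B_H)$ has kernel norm $O(a)$, and $\|F_H-g\|\le(\varepsilon+o(1))a$. Apply Lemma 5 with $D=1$, and then let $\varepsilon\to0$.

If $m=O(\ell)$, then $\sum_ig(\eta^i)^2\le C^2$ with probability at least $1/2$. By Cauchy–Schwarz, the right side of (11) is then at least
$$(\|g\|-C\Omega)_+^2+\chi\Omega^2/2\ge c\|g\|^2 .$$
This proves the second assertion. ∎

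### 5.2 Kernels on Raw Sensor States

Call a kernel *order-blind* if it is unchanged when the same permutation of $W$ is applied to both arguments. Every kernel that is a function of $\|\eta-\eta'\|_2$ or of $\eta^\top\eta'$ is order-blind. Call a method order-blind if its forecast is unchanged when the same permutation is applied to all training inputs and to the test input. Kernels and penalties may depend on $H$, but are chosen before the data are seen.

**Lemma 6 (Symmetrization).** *Fix $d\ge0$ and $\varepsilon>0$. For large $H$ there are a random permutation $\pi$ of $W$ and a function $U$ in the span of $\{e_S:S\subset W,\ |S|>d\}$ such that $\|U-g_{>d}/a\|\le2\varepsilon$ and*
$$\mathbb E_\pi\langle F,U\circ\pi\rangle^2\le C\ell^{-d-1}\|F\|^2\quad\text{for every }F.$$

*Proof.* Take $q_H$ from Lemma 4 and fix a large integer $r$. Since $|W|/\ell\to\infty$, each cell $y\in[-C\ell,C\ell]$ can be placed in its own group of $r$ cells of $W$, with the groups disjoint. Let $\tilde e_y$ be $e_y$ minus the average of the variables $e_{y'}$ over its group. Define
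$$\tilde e_S=\prod_{y\in S}\tilde e_y,\qquad U=\sum_{|S|>d}q_S\tilde e_S .$$
The functions $\tilde e_S$ are orthogonal and have norm at most one. The differences $e_S-\tilde e_S$ are also orthogonal, with squared norms $1-(1-1/r)^{|S|}$. This gives the approximation when $r$ is large.

Let $\pi$ rotate the groups independently and uniformly. Each $\tilde e_y\circ\pi$ has mean zero over the rotation of its own group, so cross terms with $S\ne S'$ vanish. By Bessel's inequality,
$$\mathbb E_\pi\langle F,U\circ\pi\rangle^2=\sum_{|S|>d}q_S^2\,\mathbb E_\pi\langle F,\tilde e_S\circ\pi\rangle^2\le C\ell^{-d-1}\|F\|^2 .\qquad∎$$

**Theorem 5.2 (Learning Curve of Order-Blind Kernels).** *Consider stationary traffic without signals and independent training examples. Fix an integer $d\ge0$.*

*(i) If $m=o(\ell^{d+2})$, then every order-blind linear method has $\limsup\mathrm{Eff}\le\theta_d$.*

*(ii) If $m/(\ell^{d+1}\log^d\ell)\to\infty$, then ridge regression with a suitable order-blind kernel has $\liminf\mathrm{Eff}\ge\theta_d$.*

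*(iii) If $m=o(\ell^{d+1})$ and $\mathsf K$ is order-blind, then every forecast $\alpha_0+\sum_i\alpha_i\mathsf K(\eta^i,\eta_0)$ has $\limsup\mathrm{Eff}\le\theta_d$, however the coefficients depend on the training data.*

*Proof.* (i) Take $U$ from Lemma 6, and let $\mathcal E=\{\chi\Omega^2\le2\|g\|^2\}$. Off $\mathcal E$, the right side of (11) is at least $\|g\|^2$.

The joint law of the functions $w_i$ is invariant under permutations of $W$, and these permutations preserve $\Omega$. Lemma 6 therefore gives
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_i\langle w_i,U\rangle^2\Big]\le C\ell^{-d-1}a^2 .$$
Also $\mathbb E\sum_ig(\eta^i)^2\le Cm/\ell$. By Cauchy–Schwarz,
$$\mathbb E\Big[\mathbb 1_{\mathcal E}\Big|\Big\langle\sum_ig(\eta^i)w_i,\,U\Big\rangle\Big|\Big]\le Ca\,\big(m\ell^{-d-2}\big)^{1/2}=o(a).$$

For small $\varepsilon$, the norm $\|U\|$ is bounded away from zero, and
$$\langle g,U\rangle^2/\|U\|^2\ge\|g_{>d}\|^2-4\varepsilon^2a^2 .$$
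Project the bias in (11) onto $U$. With probability tending to one, the conditional error is at least $\|g_{>d}\|^2-5\varepsilon^2a^2$. Take expectations and let $\varepsilon\to0$.

(ii) Use the order-blind kernel
$$\mathsf K(\eta,\eta')=\sum_{S\subset W,\ |S|\le d}e_S(\eta)e_S(\eta'),$$
for which one may take $D=C|W|^d$. Let $F_H$ be the projection of $g$ onto its features. Then $\|F_H\|_{\mathsf K}\le\|g\|$, and Lemma 4 gives $\|g-F_H\|^2=(1-\theta_d+o(1))\|g\|^2$. Apply Lemma 5.

(iii) Let $\Pi$ be the projection onto the span of the constants and the functions $\mathsf K(\eta^i,\cdot)$. This span has dimension at most $m+1$, and its law is permutation invariant. Summing the bound of Lemma 6 over an orthonormal basis gives
$$\mathbb E\|\Pi U\|^2\le C(m+1)\ell^{-d-1}\to0 .$$
Moreover, $\|\Pi g\|\le\|g_{\le d}\|+a\|\Pi U\|+2\varepsilon a$. The efficiency is at most $\mathbb E\|\Pi g\|^2/\|g\|^2$, and letting $\varepsilon\to0$ completes the proof. ∎

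Parts (i) and (ii) determine the learning curve away from its jumps. If $m=\ell^{\kappa+o(1)}$ with $d+1<\kappa<d+2$, the best limiting efficiency of order-blind ridge regression is exactly $\theta_d$. For $1<\kappa<2$ this value is zero, while the count kernel already has limiting efficiency one. Since every $\theta_d$ is below one, no polynomial sample size closes the gap. Part (iii) extends this last conclusion to support vector regression.

### 5.3 Lagged Inputs

Now run the stationary process over negative times as well, fix a lag $L$, and let
$$X=\big(\eta_{-s}(y):\ y\in W,\ s=0,\dots,L-1\big).$$
Consider forecasts of the form
$$\widehat y=\alpha_0+\sum_{i\ge1}\alpha_i\exp\big(-\gamma\|X-c_i\|_2^2\big).\tag{12}$$
The bandwidth parameter $\gamma\ge0$, the centers $c_i$ and the coefficients may come from any amount of data independent of the test example. The predictor of [1] has this form when its factors are fitted first and then applied to a new input. The periodic factor in its kernel lies in $(0,1]$ and can be absorbed into the coefficients.

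**Theorem 5.3 (Gaussian Kernels with a Fixed Lag).** *Consider stationary traffic without signals. Fix $L$, $b\ge0$ and an integer $d\ge8b+4$. Every forecast (12) with $\sum_{i\ge1}|\alpha_i|\le\ell^b$ has $\limsup\mathrm{Eff}\le\theta_d<1$.*

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $d$ in $X$. We show that $g$ is far from $\mathcal P$, while the forecast is close to it.

The past can be generated from $\eta_0$ by the leftward exclusion process with independent clocks. Bonds that do not ring for $L$ time units cut the road into segments that do not interact. Given these clocks, each element of $\mathcal P$ is a combination of the $e_S$ for which $S$ meets at most $d$ segments.

If such an $S$ has more than $d$ elements, two of them share a segment. Cells $y$ and $y'$ share a segment with probability $(1-e^{-L})^{|y-y'|}$, which is summable in $y'$. By the coefficient bounds in Lemma 4, the expected sum of $q_S^2$ over these sets is $O(1/\ell)$. Letting $\varepsilon\to0$ in that lemma gives
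$$\operatorname{dist}(g,\mathcal P)^2\ge\|g_{>d}\|^2-o(a^2).\tag{13}$$

For the forecast we use a Taylor expansion, as in [14]. Let $X'$ be an independent copy of $X$. Put $\Delta=\|X-X'\|_2^2$ and $\mu=\mathbb E\Delta=2\chi L|W|$.

Outside a negligible event, every cell of $W$ has, in each copy, a bond with no ring within distance $|W|^{1/4}$ on each side. On this event, $\Delta$ agrees with a sum of $|W|$ bounded variables whose range of dependence is $O(|W|^{1/4})$. Hoeffding's inequality, applied to residue classes, shows that $\{|\Delta-\mu|>|W|^{3/4}\}$ is negligible.

Let $P(\Delta)$ be the Taylor polynomial of degree $d$ of $e^{-\gamma\Delta}$ at $\mu$. Since $z^je^{-z}\le j!$ for $z\ge0$, this polynomial is bounded on the range of $\Delta$, uniformly in $\gamma$. For the same reason, when $\Delta\ge\mu/2$ the remainder is at most $(2|\Delta-\mu|/\mu)^{d+1}$. Hence, uniformly in $\gamma$,
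$$\|e^{-\gamma\Delta}-P(\Delta)\|\le C\ell^{-(d+1)/4}.$$

For fixed $X'$, the variable $\Delta$ is affine in the binary vector $X$, so $P(\Delta)\in\mathcal P$. Let $F=\widehat y-\alpha_0$, whose Gaussian kernel norm is at most $\ell^b$. For any function $U(X)$ of unit norm orthogonal to $\mathcal P$, the reproducing property gives
$$\langle F,U\rangle^2\le\ell^{2b}\,\mathbb E\big[U(X)U(X')\big(e^{-\gamma\Delta}-P(\Delta)\big)\big]\le C\ell^{2b-(d+1)/4}=o(a^2).$$
Thus $\operatorname{dist}(\widehat y-\rho,\mathcal P)=o(a)$. Combining this with (13) completes the proof. ∎

## 6 Conclusions

In the exclusion model, the kinematic-wave rule gives the exact probability that a vehicle is held up at a detector, once the characteristic is replaced by the critical path and the result is averaged. This holds from any initial state and under pre-timed signals, subject to the conditions of Theorem 3.1.

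In stationary traffic without signals, the identity shows that the optimal predictor is asymptotically a non-polynomial function of the cumulative count. A kernel on cumulative counts learns it with the least order of data possible for methods linear in the labels. Order-blind kernels on the raw states cannot learn it from polynomially many independent examples.

Several questions are not settled here. The sample-complexity results do not cover signals, lags that grow with the horizon, or transductive refitting on the test input. The exact formula uses equal exponential rates and a label read at an actuation. It would be useful to know whether an analogue holds for parallel-update traffic models or under adaptive signal control.
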